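\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cl}{\operatorname{closure}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\oY}{\overline{\mathbf{Y}}}
\newcommand{\oV}{\overline{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{On the Multi-Letter Capacity Formula for the Discrete Cognitive Multiple Access Channel with Bounded Delay: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the multi-letter formula of Yemini, Somekh-Baruch and Leshem for the capacity region of the asynchronous cognitive multiple access channel (ACMAC). As in their theorem, the channel is memoryless, the alphabets are finite, and the unknown delay lies in a fixed finite set and is constant during a codeword. Our decoder gives each message pair one score and picks the largest. The scores are normalized so that the expected total score of the wrong pairs is at most twice the number of delays, whatever is received. One application of Markov's inequality then replaces delay estimation, typical sets and the packing lemma. Further, we obtain with little extra work the companion formula for an encoder that knows only the other user's codeword. Finally, we deduce the known single-letter inner bounds for both finite-alphabet models without constructing new codes.
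\end{abstract}

\section{Introduction}

A common way of modeling cognitive radio in information theory is to let one transmitter know the message of another in advance \cite{Devroye}. If the two share a receiver, the result is the cognitive multiple access channel (MAC). It is a special case of the MAC with a common message, whose capacity region was found by Slepian and Wolf \cite{SW} and is attained by superposition coding \cite{Cover}. The gain from cognition comes from correlating the two inputs, so it is sensitive to their timing.

Asynchronism was first studied for the MAC without cognition. Cover, McEliece and Posner \cite{CMP} showed that a bounded delay costs nothing there, and Hui and Humblet \cite{HH} showed that total asynchronism removes the convex hull from the capacity formula. Verd\'u \cite{Verdu} gave limiting expressions for channels with memory. Yemini, Somekh-Baruch and Leshem \cite{YSL} combined cognition with a bounded unknown delay in the asynchronous cognitive MAC (ACMAC). Their main theorem \cite[Theorem~1]{YSL} gives three equal multi-letter expressions for its capacity region when the alphabets are finite.

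The work in that theorem lies in its achievability part. The proof in \cite{YSL} first assumes that the receiver learns the delay from a training sequence, a step that is asserted there without proof. It then bounds five error events by means of strong typicality, the conditional typicality lemma and the packing lemma. We know of no other published proof of the theorem. One can be obtained by reduction to the coding theorem for the compound MAC with a common message \cite{Wiese}, but this moves the coding argument into a more general theorem, whose proof also relies on typical sequences. MACs can also be analyzed without strong typicality, through thresholds on information densities \cite{ML,ST,HanYagi}, Poisson processes \cite{LA} or randomized ranks \cite{EF1}.

In this paper we prove the theorem of \cite{YSL} in full, using only Markov's inequality, the weak law of large numbers (LLN), Fano's inequality and the basic rules for entropy. The idea is to divide the likelihood of each message pair by the expected total likelihood of its competitors, and to add these ratios over the possible delays. For each candidate delay, the ratios of all the wrong pairs have an expected sum of at most $2$. This holds for every received word, so it does not matter which delay produced the word, and the receiver never has to find out. There is one error event, and there is no training sequence, typical set or threshold.

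The theorem is not new, and several parts of the proof have known sources. From \cite{YSL} we keep the superposition ensemble on blocks, the deletion of outputs near block edges, and the Fano converse. Markov's inequality was used by Lomnitz and Feder \cite{LF} to derive Shannon's single-user bound \cite{Shannon57}. Theirs is the closest argument to ours, which extends it to two users and an unknown channel. Averaging the total weight of the competitors also appears in \cite{YAG}. Normalizing the likelihood of each candidate channel by its own output distribution is the principle of the generalized MAP decoder of Abbe and Zheng \cite{AZ}. Merging decoders at a cost proportional to their number is due to Feder and Lapidoth \cite{FL} (see also \cite{EF2}), and a single metric covering the different error types of a MAC appears in \cite{Merhav}. Our contribution is to handle both the error types and the unknown delay with one score, whose analysis is the single estimate (\ref{eq:key}).

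The remaining sections are arranged in this way. Section~\ref{sec:model} defines the channel models. Section~\ref{sec:acmac} states the capacity formula for the ACMAC and the inner bound that follows from it. Section~\ref{sec:accmac} does the same for codeword cognition, and Section~\ref{sec:conclusion} is a summary. Appendices~\ref{app:lemma} and~\ref{app:main} contain the whole proof of the main theorem.

\section{Notations, Definitions, and Assumptions}\label{sec:model}

All alphabets are finite, all rates are nonnegative, and logarithms are to base $2$. Boldface letters denote vectors. For a sequence of sets, $\liminf$ consists of the points that lie in all but finitely many of them, and $\limsup$ of the points that lie in infinitely many. We use Fano's inequality \cite{CT} in the following form: if $M$ takes $N$ values and some function of $Y$ differs from $M$ with probability at most $\epsilon$, then $H(M|Y)\le 1+\epsilon\log N$.

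Fix integers $d_{min},d_{max}\ge0$ and put $D=d_{max}+d_{min}+1$. The set of possible delays, $\cD$, is a nonempty subset of $\{-d_{min},\ldots,d_{max}\}$; in \cite{YSL} it is the whole interval. A subscript $d$, as in $I_d$, means that a quantity is computed under the delay $d$.

\subsection{The Asynchronous Cognitive Multiple Access Channel Model}

Let $P_{Y|X_1,X_2}$ be a channel from $\mathcal X_1\times\mathcal X_2$ to $\mathcal Y$. Under the delay $d\in\cD$, words of length $n$ are transmitted according to
\begin{equation}\label{eq:channel}
P_d(\mathbf y|\bx_1,\bx_2)=\prod_{i=1}^nP_{Y|X_1,X_2}(y_i|x_{1,i-d},x_{2,i}),
\end{equation}
where the symbols $x_{1,j}$ with $j\notin\{1,\ldots,n\}$ are fixed in any manner. For $n\ge D$ we define the \emph{interior} positions and outputs by
\[
J_n=\{d_{max}+1,\ldots,n-d_{min}\},\qquad \oY=(Y_i)_{i\in J_n}.
\]
Thus $\oY$ omits $D-1$ symbols of $\bY$, and $1\le i-d\le n$ whenever $i\in J_n$ and $d\in\cD$.

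In a code of length $n$ and rates $(R_1,R_2)$, the messages $M_1,M_2$ are independent and $M_j$ is uniform on $\{1,\ldots,\lceil2^{nR_j}\rceil\}$. The inputs are $\bX_1=f_1(M_1)$ and $\bX_2=f_2(M_1,M_2)$, and the receiver estimates $(M_1,M_2)$ by $g(\bY)$. The maps $f_1,f_2,g$ are deterministic and do not depend on $d$. Let $\bar P_{e,d}$ be the probability that $g(\bY)\ne(M_1,M_2)$ under the delay $d$. We call $(R_1,R_2)$ achievable if it admits codes with $\max_{d\in\cD}\bar P_{e,d}\to0$ as $n\to\infty$. The closure of the set of such pairs is the capacity region $\cC$.

\subsection{The Model with Codeword Knowledge at One Encoder}

The asynchronous codeword cognitive MAC (ACC-MAC) differs only in that the second input must have the form $\bX_2=f_2(\bX_1,M_2)$. We write $\check\cC$ for its capacity region.

\section{The Capacity Region of the ACMAC}\label{sec:acmac}

\subsection{A Multi-letter Expression for the Capacity Region of the ACMAC}

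Let $\cR_n$ be the set of pairs $(R_1,R_2)$ for which some probability mass function (p.m.f.) $P(\bx_1,\bx_2)$ on $\mathcal X_1^n\times\mathcal X_2^n$ satisfies
\begin{equation}\label{eq:region}
R_1+R_2\le\tfrac1nI_d(\bX_1,\bX_2;\bY),\qquad
R_2\le\tfrac1nI_d(\bX_2;\bY|\bX_1)\qquad\text{for all }d\in\cD.
\end{equation}
For $n\ge D$, define $\cQ_n$ in the same way with $\oY$ in place of $\bY$.

\begin{theorem}[{\cite[Theorem~1]{YSL}}]\label{thm:main}
Every ACMAC with finite alphabets and a finite set of delays satisfies
\[
\cC=\cl\Big(\bigcup_{n\ge D}\cQ_n\Big)
=\cl\Big(\limsup_{n\to\infty}\cR_n\Big)
=\cl\Big(\liminf_{n\to\infty}\cR_n\Big).
\]
\end{theorem}

Appendix~\ref{app:main} derives this from the lemma of Appendix~\ref{app:lemma}.

\begin{remark}
The proof uses (\ref{eq:channel}) only through the law of $\oY$ given the inputs. The transition law of the other $D-1$ outputs therefore has no effect on $\cC$, which is \cite[Corollary~1]{YSL}. The proof also covers the reading of $\liminf$ and $\limsup$ as the sets of limits and of subsequential limits of points of $\cR_n$.
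\end{remark}

\subsection{An Inner Bound on the Capacity Region of the ACMAC}

Let $Q$ take finitely many values. Given $Q=q$, let $\oV=(V_1,\ldots,V_D)$ have i.i.d.\ entries with a p.m.f.\ $P(x_1|q)$, and let $X_2$ be drawn from a conditional p.m.f.\ $P(x_2|\overline v,q)$. Under the delay $d$, put $X_1=V_{d_{max}-d+1}$ and let $Y$ be the output of $P_{Y|X_1,X_2}$.

\begin{corollary}[{\cite[Theorem~2 and Corollary~2]{YSL}}]\label{cor:inner}
Under the assumptions of Theorem~\ref{thm:main}, $\cC$ contains every pair $(R_1,R_2)$ that satisfies, for all $d\in\cD$,
\begin{equation}\label{eq:inner}
R_1+R_2\le I_d(X_1;Y|Q)+I_d(X_2;Y|\oV,Q),\qquad R_2\le I_d(X_2;Y|\oV,Q).
\end{equation}
\end{corollary}

In \cite{YSL} this bound has a coding scheme of its own. In Appendix~\ref{app:inner} we obtain it by choosing an input p.m.f.\ in Theorem~\ref{thm:main}. Convex combinations of such pairs are covered by enlarging $Q$.

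\section{The Capacity Region of the ACC-MAC}\label{sec:accmac}

\subsection{A Multi-letter Expression for the Capacity Region of the ACC-MAC}

Define $\check\cR_n$ and $\check\cQ_n$ like $\cR_n$ and $\cQ_n$, with the further requirement $R_1\le\frac1nH(\bX_1)$ on the same p.m.f.

\begin{theorem}[{\cite[Theorem~4]{YSL}}]\label{thm:codeword}
Every ACC-MAC with finite alphabets and a finite set of delays satisfies
\[
\check\cC=\cl\Big(\bigcup_{n\ge D}\check\cQ_n\Big)
=\cl\Big(\limsup_{n\to\infty}\check\cR_n\Big)
=\cl\Big(\liminf_{n\to\infty}\check\cR_n\Big).
\]
\end{theorem}

Appendix~\ref{app:codeword} gives the two additions that this requires in the proof of Theorem~\ref{thm:main}.

\subsection{An Inner Bound on the Capacity Region of the ACC-MAC}

\begin{corollary}[{\cite[Theorem~5 and Corollary~3]{YSL}}]\label{cor:inner2}
Under the assumptions of Theorem~\ref{thm:codeword}, $\check\cC$ contains every pair that satisfies (\ref{eq:inner}) for all $d\in\cD$ together with $R_1\le H(X_1|Q)$.
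\end{corollary}

This too is proved in Appendix~\ref{app:inner}.

\section{Conclusion}\label{sec:conclusion}

We reproved the multi-letter capacity formula for the ACMAC with finite alphabets and finitely many delays. The coding argument consists of one score and one use of Markov's inequality, and ignorance of the delay costs a factor of at most $D$ in the random-coding bound. Under the same assumptions, this argument also gave the formula for the ACC-MAC and the single-letter inner bounds for both models.

\appendix

\subsection{An auxiliary lemma}\label{app:lemma}

Let $P(u,x)$ be a p.m.f.\ and let $W_d(z|u,x)$, $d\in\cD$, be any channels, all on finite alphabets. Write $E_d$ for expectation under $P(u,x)W_d(z|u,x)$, and $W_d(z)$ and $W_d(z|u)$ for the corresponding laws of $Z$ and of $Z$ given $U=u$. For message sets of sizes $N_1,N_2$ with $N_1N_2\ge2$, define on the support of $P$
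\[
L_d(u,x,z)=\frac{W_d(z|u,x)}{\alpha W_d(z)+\beta W_d(z|u)},
\qquad\alpha=(N_1-1)N_2,\quad\beta=N_2-1.
\]
The denominator vanishes only if the numerator does, and we set $0/0=0$ throughout.

\textbf{Codebook Generation:} Draw the codewords $U(m_1)$ independently from $P(u)$. Given these, draw the codewords $X(m_1,m_2)$ independently from $P(x|U(m_1))$.

\textbf{Encoding:} The pair $(m_1,m_2)$ is sent as $(U(m_1),X(m_1,m_2))$.

\textbf{Decoding:} On receiving $z$, choose the pair with the largest \emph{score}
\[
\sum_{c\in\cD}L_c\big(U(m_1),X(m_1,m_2),z\big),
\]
breaking ties in a fixed order.

\begin{lemma}\label{lem:score}
For every $d\in\cD$, the error probability over $W_d$, averaged over the codebook, is at most
\[
E_d\min\Big\{1,\frac{2D}{L_d(U,X,Z)}\Big\}.
\]
\end{lemma}

\begin{IEEEproof}
Condition on the transmitted message pair, its codewords $(u,x)$ and the output $z$. Among the wrong pairs, $\alpha$ have a different first message, and their codewords have the law $P(u',x')$. The other $\beta$ share the codeword $u$, and their second codeword has the law $P(x'|u)$. Hence, for every $c\in\cD$, the sum of $L_c$ over the wrong pairs has conditional mean
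\begin{equation}\label{eq:key}
\alpha\sum_{u',x'}P(u',x')L_c(u',x',z)+\beta\sum_{x'}P(x'|u)L_c(u,x',z)
\le\frac{W_c(z)}{W_c(z)}+\frac{W_c(z|u)}{W_c(z|u)}\le2,
\end{equation}
because $\alpha L_c(u',x',z)\le W_c(z|u',x')/W_c(z)$ and $\beta L_c(u,x',z)\le W_c(z|u,x')/W_c(z|u)$.

The total score of the wrong pairs thus has conditional mean at most $2D$. An error requires this total to reach the score of the transmitted pair, which is at least $L_d(u,x,z)>0$. By Markov's inequality, this has conditional probability at most $\min\{1,2D/L_d(u,x,z)\}$. Averaging over $(u,x,z)$ gives the claim.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Since $\cC$ is closed and $\liminf\cR_n\subseteq\limsup\cR_n$, it suffices to prove
\begin{equation}\label{eq:cycle}
\bigcup_{k\ge D}\cQ_k\subseteq\cC,\qquad
\cC\subseteq\cl(\liminf\cR_n),\qquad
\limsup\cR_n\subseteq\cl\Big(\bigcup_{k\ge D}\cQ_k\Big).
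\end{equation}
The right-hand sides are closed. So for each pair $(R_1,R_2)$ considered below, it is enough to place $(tR_1,tR_2)$ in the right-hand side for an arbitrary fixed $t\in(0,1)$.

\begin{IEEEproof}[Achievability]
Let $(R_1,R_2)\in\cQ_k$, with the input p.m.f.\ $P$. The pair $(0,0)$ is trivially achievable, so assume $R_1+R_2>0$. Divide a transmission of length $n$ into $\ell=\lfloor n/k\rfloor$ blocks of length $k$, and send fixed symbols in the leftover positions. The receiver keeps only the interior outputs of each block. Under every delay these depend only on the inputs of their own block, so the resulting channel $W_d$ is the $\ell$-fold product of the length-$k$ channel $P_d(\overline{\mathbf y}|\bx_1,\bx_2)$.

Apply Lemma~\ref{lem:score} to these channels, with the product p.m.f.\ $P^\ell$ and $N_j=\lceil2^{ntR_j}\rceil$; user~1 sends $U$ and user~2 sends $X$. Then
\begin{equation}\label{eq:reciprocal}
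\frac1{L_d(U,X,Z)}=\alpha2^{-A}+\beta2^{-B},\qquad
A=\log\frac{W_d(Z|U,X)}{W_d(Z)},\quad B=\log\frac{W_d(Z|U,X)}{W_d(Z|U)}.
\end{equation}
Under the delay $d$, each of $A$ and $B$ is a sum of $\ell$ i.i.d.\ terms with finitely many values. By the LLN, in probability,
\[
\frac An\to\frac1kI_d(\bX_1,\bX_2;\oY)\ge R_1+R_2,\qquad
\frac Bn\to\frac1kI_d(\bX_2;\oY|\bX_1)\ge R_2.
\]
On the other hand, $\alpha\le2\cdot2^{nt(R_1+R_2)}$ and $\beta\le2^{ntR_2}$, with $\beta=0$ if $R_2=0$. As $t<1$, both terms of $1/L_d$ in (\ref{eq:reciprocal}) tend to $0$ in probability. By Lemma~\ref{lem:score} and bounded convergence, the codebook average of $\sum_{d\in\cD}\bar P_{e,d}$ tends to $0$. For each $n$ some codebook is no worse than this average, so $(tR_1,tR_2)$ is achievable.
\end{IEEEproof}

The other two inclusions use an elementary observation, which covers $r=0$ as well:
\begin{equation}\label{eq:slack}
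\text{if }r\ge0,\ s_n\ge0\text{ and }s_n\ge r-o(1),\text{ then }s_n\ge tr\text{ for all large }n.
\end{equation}

\begin{IEEEproof}[Converse]
It suffices to consider an achievable pair $(R_1,R_2)$. Take codes for it with $\epsilon_n=\max_d\bar P_{e,d}\to0$. The input p.m.f.\ that a code induces does not depend on $d$, and Fano's inequality gives, for every $d\in\cD$,
\begin{align*}
(1-\epsilon_n)n(R_1+R_2)-1&\le I_d(M_1,M_2;\bY)=I_d(\bX_1,\bX_2;\bY),\\
(1-\epsilon_n)nR_2-1&\le I_d(M_2;\bY|M_1)\le I_d(\bX_2;\bY|\bX_1).
\end{align*}
On the right we used $H_d(\bY|M_1,M_2)=H_d(\bY|\bX_1,\bX_2)$, and also $H_d(\bY|M_1)\le H_d(\bY|\bX_1)$, which holds because $\bX_1=f_1(M_1)$. Dividing by $n$ and applying (\ref{eq:slack}), we get $(tR_1,tR_2)\in\cR_n$ for all large $n$.
\end{IEEEproof}

Finally, let $(R_1,R_2)$ lie in infinitely many $\cR_n$, or merely be a subsequential limit of points of $\cR_n$. Along a subsequence, (\ref{eq:region}) then holds up to $o(1)$ for suitable input p.m.f.'s. By the chain rule, replacing $\bY$ with $\oY$ lowers each right-hand side by at most $\frac{D-1}n\log|\mathcal Y|$. So (\ref{eq:slack}) gives $(tR_1,tR_2)\in\cQ_n$ for some $n\ge D$. This proves the last inclusion in (\ref{eq:cycle}), and with it Theorem~\ref{thm:main}.\hfill$\blacksquare$

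\subsection{Proof of Theorem~\ref{thm:codeword}}\label{app:codeword}

We repeat Appendix~\ref{app:main} for $\check\cC$, $\check\cQ_n$ and $\check\cR_n$. Its last step is unchanged, since $H(\bX_1)$ does not involve the output.

\begin{IEEEproof}[Achievability]
Use the same codebook and decoder. On seeing a codeword $u$, encoder~2 finds the least $m_1'$ with $U(m_1')=u$ and sends $X(m_1',m_2)$. The channel inputs are the same as before unless another first message has the codeword $U(m_1)$. By the union bound, the average error probability therefore grows by at most
\[
E\min\{1,(N_1-1)P^\ell(U)\}.
\]
This is $0$ if $R_1=0$. Otherwise it tends to $0$, because $N_1-1\le2^{ntR_1}$, while the LLN gives $-\frac1n\log P^\ell(U)\to\frac1kH(\bX_1)\ge R_1$ in probability.
\end{IEEEproof}

\begin{IEEEproof}[Converse]
An ACC-MAC code is an ACMAC code, so the two earlier bounds hold. Since $\bX_2=f_2(\bX_1,M_2)$ and $M_2$ is independent of $M_1$, the variables $M_1-\bX_1-\bY$ form a Markov chain. Fano's inequality then gives the third bound,
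\[
(1-\epsilon_n)nR_1-1\le I_d(M_1;\bY)\le H(\bX_1),
\]
and (\ref{eq:slack}) applies as before.
\end{IEEEproof}

\subsection{Proof of Corollaries~\ref{cor:inner} and~\ref{cor:inner2}}\label{app:inner}

Let $n\ge D$ and draw $Q$ once. Given $Q=q$, draw the $n$ symbols of $\bX_1$ i.i.d.\ from $P(x_1|q)$. Then draw the symbols $X_{2,i}$, $i\in J_n$, independently from $P(x_2|\oV_i,q)$, where $\oV_i=(X_{1,i-d_{max}},\ldots,X_{1,i+d_{min}})$. Fix the other symbols of $\bX_2$. For $i\in J_n$, the tuple $(Q,\oV_i,X_{1,i-d},X_{2,i},Y_i)$ has the law of $(Q,\oV,X_1,X_2,Y)$ under the delay $d$. Therefore
\begin{align*}
I_d(\bX_1;\oY|Q)&\ge\sum_{i\in J_n}I_d(X_{1,i-d};Y_i|Q)=|J_n|\,I_d(X_1;Y|Q),\\
I_d(\bX_2;\oY|\bX_1,Q)&=\sum_{i\in J_n}I_d(X_{2,i};Y_i|\oV_i,Q)=|J_n|\,I_d(X_2;Y|\oV,Q).
\end{align*}
The first line holds because the symbols of $\bX_1$ are independent given $Q$. The second holds because, given $(\bX_1,Q)$, the pairs $(X_{2,i},Y_i)$ are independent and the law of the $i$th depends only on $(\oV_i,Q)$.

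Since $Q-(\bX_1,\bX_2)-\oY$ is a Markov chain, dropping $Q$ from the conditioning cannot decrease $I_d(\bX_1,\bX_2;\oY|Q)$ or $I_d(\bX_2;\oY|\bX_1,Q)$. Hence (\ref{eq:inner}) implies $\frac{|J_n|}n(R_1,R_2)\in\cQ_n$. If also $R_1\le H(X_1|Q)$, this pair lies in $\check\cQ_n$, because $H(\bX_1)\ge nH(X_1|Q)$. As $|J_n|/n\to1$, the corollaries follow from Theorems~\ref{thm:main} and~\ref{thm:codeword}.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Devroye} N.~Devroye, P.~Mitran, and V.~Tarokh, ``Achievable rates in cognitive radio channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~5, 2006.

\bibitem{SW} D.~Slepian and J.~K. Wolf, ``A coding theorem for multiple access channels with correlated sources,'' \emph{Bell Syst. Tech. J.}, vol.~52, no.~7, 1973.

\bibitem{Cover} T.~M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~1, 1972.

\bibitem{CMP} T.~M. Cover, R.~J. McEliece, and E.~C. Posner, ``Asynchronous multiple-access channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~4, 1981.

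\bibitem{HH} J.~Y.~N. Hui and P.~A. Humblet, ``The capacity region of the totally asynchronous multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~2, 1985.

\bibitem{Verdu} S.~Verd\'u, ``Multiple-access channels with memory with and without frame synchronism,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~3, 1989.

\bibitem{YSL} M.~Yemini, A.~Somekh-Baruch, and A.~Leshem, ``On the multiple access channel with asynchronous cognition,'' arXiv:1503.08413, 2015; also \emph{IEEE Trans. Inf. Theory}, 2016. Statement numbers and descriptions of proofs refer to the arXiv version.

\bibitem{Wiese} M.~Wiese, H.~Boche, I.~Bjelakovi\'c, and V.~Jungnickel, ``The compound multiple access channel with partially cooperating encoders,'' arXiv:1005.0291, 2010.

\bibitem{ML} E.~MolavianJazi and J.~N. Laneman, ``Simpler achievable rate regions for multiaccess with finite blocklength,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012.

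\bibitem{ST} J.~Scarlett and V.~Y.~F. Tan, ``Second-order asymptotics for the discrete memoryless MAC with degraded message sets,'' arXiv:1408.1119, 2014.

\bibitem{HanYagi} T.~S. Han and H.~Yagi, ``Information-spectrum methods for multiple-access channels--Part II: $\varepsilon$-capacity regions in the mixed finite-alphabet case,'' arXiv:2611.16653, 2026.

\bibitem{LA} C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' arXiv:1812.03616, 2018.

\bibitem{EF1} N.~Elkayam and M.~Feder, ``One-shot information theory via the pairwise error probability: Lossy, joint source-channel, erasure, and multiuser coding,'' arXiv:2608.15169, 2026.

\bibitem{LF} Y.~Lomnitz and M.~Feder, ``A simpler derivation of the coding theorem,'' arXiv:1205.1389, 2012.

\bibitem{Shannon57} C.~E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Information and Control}, vol.~1, pp.~6--25, 1957.

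\bibitem{YAG} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``A technique for deriving one-shot achievability results in network information theory,'' arXiv:1303.0696, 2013.

\bibitem{AZ} E.~Abbe and L.~Zheng, ``Linear universal decoding for compound channels: A local to global geometric approach,'' arXiv:0809.5217, 2008.

\bibitem{FL} M.~Feder and A.~Lapidoth, ``Universal decoding for channels with memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~5, 1998.

\bibitem{EF2} N.~Elkayam and M.~Feder, ``Universal decoding via the pairwise error probability,'' arXiv:2609.27887, 2026.

\bibitem{Merhav} N.~Merhav, ``Universal decoding for arbitrary channels relative to a given class of decoding metrics,'' arXiv:1210.6764, 2012.

\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\end{thebibliography}

\end{document}
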